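\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lifting Kernel Quadratic Programs in Near-Linear Time\\ on Rational Data of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting compresses a convex quadratic program (QP) along an equitable partition, which is found by color refinement. For kernel machines the matrix to be refined is dense, and the known algorithms take quadratic time. We show that this cost can be avoided for $n$ distinct points with rational coordinates in any fixed dimension $d$. On their distance or Gram matrix, color refinement stabilizes after $\log^* n+O_d(1)$ rounds, and every stable class has at most $2^{O(d^2)}$ points. Given the points as $\beta$-bit integer vectors, a deterministic algorithm finds the stable partition in time near-linear in $n\beta$. In particular, it finds the coarsest equitable partition of the RBF kernel matrix for every rational bandwidth. The results rest on a new fact of arithmetic: in a rational matrix with $n$ columns and rank $r$, at most $(2^r\log_2 2n)^r$ distinct rows are permutations of one another. Both restrictions are needed. Irrational points in $\R^6$ can require $\Omega(\log n)$ rounds, and in dimension $\omega(\log n)$ no truly subquadratic algorithm exists unless the Strong Exponential Time Hypothesis fails.
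\end{abstract}

\section{Introduction}

Lifted optimization first finds variables that a problem treats alike and then solves a smaller problem with one variable per group. \citet{mkk} showed that the groups of a convex quadratic program (QP) need not be orbits of true symmetries. The classes of an equitable partition, or fractional symmetry, will do. They also showed that a particular kind of equitable partition, the counting partition, survives the passage to polynomial and RBF kernels. This brought kernel machines within the reach of lifting.

For kernel machines, however, the first step is expensive. Color refinement finds the partition in time near-linear in the number of nonzero entries, and a kernel matrix on $n$ points has $n^2$ of them. Yet the input consists of only $nd$ numbers. On their large three-dimensional datasets, \citet{mkk} used a heuristic that clusters sorted lists of distances to a few anchor points. Their work leaves three questions. How many points can share a sorted list of distances? How far is that first round of refinement from the exact partition? And can the exact partition be found without forming the kernel matrix?

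We answer these questions for distinct points with rational coordinates, which covers data stored in fixed or floating point. First, in dimension $d$ only $O_d((\log n)^{d+2})$ points can share a sorted list of distances, however many digits the coordinates have (Thm.~\ref{thm:rows}). Second, color refinement stabilizes after $\log^* n+2^{O(d^3)}$ rounds, and its final classes have at most $2^{O(d^2)}$ points (Thm.~\ref{thm:rounds}). It follows that the lifted model determines the dataset up to a number of candidates that depends only on $d$ (Cor.~\ref{cor:finite}). Third, for integer input the exact partition can be computed in near-linear time in every fixed dimension (Thm.~\ref{thm:time}). The three theorems use only the rank of the matrix, so they hold for indefinite matrices too.

The bound on class sizes also limits what exact lifting can achieve. On distinct rational points in fixed dimension, equitable partitions of an RBF kernel with rational bandwidth save at most a constant factor. Larger savings require growing dimension or approximation. Our results do not extend to arbitrary real coordinates, and we show that the bounds on classes and rounds fail there.

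We first review earlier work and set up counting partitions. We then prove the structural results and turn them into an algorithm. Before concluding, we show why the assumptions on the dimension and on the coordinates are needed.

\section{Prior Art}

\citet{gkms} reduced linear programs by color refinement. \citet{mkk} extended this to convex QPs and kernels, and \citet{zhuchen} to differentiable convex programs, including kernel ridge and kernel logistic regression. The bound of \citet{zhuchen} for an $n\times n$ kernel matrix is $O(n^2\log n)$, and we know of no better bound in the literature. On general graphs, the usual running time is optimal within a broad class of refinement algorithms \citep{bbg}, and up to $n-1$ rounds can be necessary \citep{kiefermckay}.

Color refinement on distance matrices has also been studied as a model of distance-based graph neural networks. Three rounds identify a planar point set up to isometry \citep{dellerose}, whereas no number of rounds identifies all sets in $\R^3$ \citep{pozdnyakov}. Sets in which all points have the same list of distances appear in the theory of uniformly distributed measures, and the finite planar ones are classified by \citet{kirchheimpreiss}. For true symmetries, \citet{minkowski} bounded the order of a finite group of rational $d\times d$ matrices in terms of $d$. Our bound on class sizes is a fractional counterpart of his theorem, in a setting with no group to work with.

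Two classical ideas enter our main proof. One is the divisibility forced by equal power sums, familiar from the Prouhet--Tarry--Escott problem \citep{borweiningalls}. The other is to trap the points of a residue class on an auxiliary hypersurface, as in the determinant method of \citet{heathbrown}. Our hypersurfaces come from the counting condition, which is why our bounds do not depend on the size of the coordinates. Valuations have also been used in discrete tomography, by \citet{gardnergritzmann}.

\section{Counting Partitions of Kernel Quadratic Programs}

A {\bf dataset} is a list of $n\ge2$ distinct points $b_1,\dots,b_n\in\R^d$. It is {\bf rational} if all points lie in $\Q^d$. Its {\bf Gram matrix} $Q_{ij}=\ip{b_i}{b_j}$ has rank at most $d$. Its {\bf distance matrix}
\[
D_{ij}=\|b_i-b_j\|^2=\big\langle(\|b_i\|^2,1,-2b_i),\,(1,\|b_j\|^2,b_j)\big\rangle
\]
has rank at most $d+2$. Both are symmetric and have pairwise distinct rows.

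The {\bf profile} of row $i$ of a matrix $M$ on a set $J$ of columns is the multiset of the entries $M_{ij}$, $j\in J$. If $J$ is not mentioned, it is the set of all columns. Let $M$ be symmetric. A partition $\cP$ of $\{1,\dots,n\}$ is {\bf equitable} if any two rows from one class have the same sum on every class. It is a {\bf counting partition} if they have the same profile on every class and the same diagonal entry.

{\bf Color refinement} starts from an initial partition $\cP_0$ on whose classes the diagonal is constant. One {\bf round} turns $\cP_h$ into $\cP_{h+1}$ by keeping two members of a class together exactly when their rows have the same profile on every class of $\cP_h$. By induction, a counting partition that refines $\cP_0$ refines every $\cP_h$. Hence the {\bf stable partition} $\cP_\infty$ is the coarsest counting partition that refines $\cP_0$.

Consider the dual QP of a support vector machine with kernel matrix $K$. By Thm.~1 of \citet{mkk}, if a partition separates the labels and is equitable for $K$, then this QP has an optimal solution that is constant on its classes. A counting partition of $D$ is equitable for every kernel that is a function of distance. For the RBF kernel on rational data, no other partition is.

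\begin{proposition}\label{prop:rbf}
Let $D$ be the distance matrix of a rational dataset, and let $K_{ij}=\exp(-\gamma D_{ij})$ with $\gamma>0$ rational. A partition is equitable for $K$ if and only if it is a counting partition of $D$.
\end{proposition}

\begin{proof}
By the Lindemann--Weierstrass theorem, the exponentials of distinct rational numbers are linearly independent over $\Q$ \citep[Thm.~1.4]{baker}. So $\sum_{j\in C}K_{ij}=\sum_{j\in C}K_{i'j}$ holds exactly when rows $i$ and $i'$ of $D$ have the same profile on $C$. The diagonal of $D$ is zero.
\end{proof}

\begin{example}
Take the points $(0,0)$, $(2,0)$, $(0,1)$, $(2,-1)$, $(1,3)$ and a single initial class. The first two rows of $D$ are $(0,4,1,5,10)$ and $(4,0,5,1,10)$. One round gives the classes $\{1,2\},\{3\},\{4\},\{5\}$, and a second round separates $1$ from $2$. In particular, no isometry of the dataset maps $b_1$ to $b_2$. Thus equal sorted distances do not imply equal orbits, contrary to Prop.~3 of \citet{mkk}, and they need not give an equitable partition. We will see that they nevertheless leave few candidates.
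\end{example}

\section{Fractional Symmetry of Rational Matrices of Low Rank}

We begin with a single round. Iterating the resulting bound then gives the size of the stable classes and the number of rounds.

\medskip\noindent{\bf Rows with Equal Profiles:}
The following theorem is the basis of the paper. Put
\[
t=\lfloor\log_2 n\rfloor+1,\qquad \Lambda_r(n)=(2^r t)^r\le(2^r\log_2 2n)^r .
\]

\begin{theorem}\label{thm:rows}
Let $A$ be a rational matrix with $n$ columns and rank at most $r$. Then at most $\Lambda_r(n)$ distinct rows of $A$ have the same profile.
\end{theorem}

We may assume that $A$ is an integer matrix of rank exactly $r\ge1$. Its columns generate a free abelian group of rank $r$. Write a basis of this group as the columns of a matrix, let $x_i$ be the $i$th row of that matrix, and let $y_j$ be the coordinate vector of the $j$th column of $A$. This gives the {\bf normal form}
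\begin{equation}\label{eq:normal}
A_{ij}=\ip{x_i}{y_j},\qquad x_i,y_j\in\Z^r,\qquad y_1,\dots,y_n\text{ generate }\Z^r .
\end{equation}
Distinct rows correspond to distinct $x_i$. By the profile of any $x\in\Z^r$ we mean the multiset of the $n$ numbers $\ip{x}{y_j}$. Fix a target multiset $W$ of $n$ integers.

A {\bf ball} of level $m\ge0$ is a residue class $\Omega=x+2^m\Z^r$ with $x\in\Z^r$. Any two balls are disjoint or nested. For $0\le a<2^m$, put
\[
J_a=\{j:\ip{x}{y_j}\equiv a \bmod 2^m\},
\]
and let $W_a$ be the multiset of those elements of $W$ that are congruent to $a$ modulo $2^m$. The sets $J_a$ depend only on $\Omega$, not on the representative $x$. We say that $z\in\Z^r$ {\bf passes the test of $\Omega$} if
\begin{equation}\label{eq:test}
\sum_{j\in J_a}\ip{z}{y_j}^k=\sum_{w\in W_a}w^k\qquad\text{for all }a\text{ and all }0\le k\le t .
\end{equation}
These are polynomial equations in $z$ of degree at most $t$. This small degree is enough to recognize the ball, whatever its level.

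\begin{lemma}\label{lem:test}
{\bf (a)} Every point of $\Omega$ with profile $W$ passes the test of $\Omega$. {\bf (b)} No point of $\Z^r\setminus\Omega$ passes it.
\end{lemma}

\begin{proof}
(a) For such a point $z$, the numbers $\ip{z}{y_j}$ with $j\in J_a$ form exactly the multiset $W_a$.

(b) Suppose that $z\notin\Omega$ passes. Let $x\in\Omega$, and let $e<m$ be the largest integer with $z\equiv x\bmod 2^e$. The vector $(z-x)/2^e$ has an odd coordinate. Since the $y_j$ generate $\Z^r$, there is a $j_0$ for which $\ip{z-x}{y_{j_0}}/2^e$ is odd. Let $a$ be such that $j_0\in J_a$, and put
\[
v_j=\frac{\ip{z}{y_j}-a}{2^e}\quad(j\in J_a),\qquad u_w=\frac{w-a}{2^e}\quad(w\in W_a).
\]
Every $u_w$ is an even integer. Every $v_j$ is an integer with the parity of $\ip{z-x}{y_j}/2^e$. So the number $N$ of odd $v_j$ satisfies $1\le N\le n<2^t$.

By \eqref{eq:test}, every polynomial of degree at most $t$ has the same sum over the $u_w$ as over the $v_j$. Hence the Laurent polynomial
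\[
F(T)=\sum_{w\in W_a}T^{u_w}-\sum_{j\in J_a}T^{v_j}
\]
and its first $t$ derivatives vanish at $T=1$. Therefore $(T-1)^{t+1}$ divides $F$ in $\Z[T,T^{-1}]$, and $2^{t+1}$ divides $F(-1)$. The case $k=0$ of \eqref{eq:test} says that $|W_a|=|J_a|$, so $F(-1)=2N$. Thus $2^t$ divides $N$, a contradiction.
\end{proof}

Next we count points. We use B\'ezout's inequality in the following form \citep{heintz}. Let $V\subseteq\C^r$ be an irreducible variety of dimension $k\ge1$, and let $f$ be a polynomial of degree at most $t$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{f=0\}$, if there are any, have dimension $k-1$, and their degrees sum to at most $t\deg V$. The lemma allows $\tau$ exceptions per ball, which the algorithm will need.

\begin{lemma}\label{lem:count}
Let $R\subset\Z^r$ be finite and $\tau\ge0$. Suppose that every ball $\Omega$ contains a ball $\Omega'$ such that all but at most $\tau$ points of $R\cap\Omega$ pass the test of $\Omega'$. Then $|R|\le(1+2\tau)\Lambda_r(n)$.
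\end{lemma}

\begin{proof}
Let $g_0=1$ and $g_k=2^r(t\,g_{k-1}+\tau)$. We prove by induction on $k$ that $|R\cap V|\le g_k\deg V$ for every irreducible variety $V\subseteq\C^r$ of dimension $k$. This is clear if $|R\cap V|\le1$, which includes the case $k=0$.

Otherwise, let $m$ be the largest integer such that all points of $R\cap V$ are congruent modulo $2^m$. Then $R\cap V$ meets at least two and at most $2^r$ balls of level $m+1$. Let $\Omega$ be one of them, and choose $z\in R\cap V$ outside $\Omega$. By Lemma~\ref{lem:test}(b), $z$ violates some equation $f=0$ of the test of $\Omega'$. So $f$ has degree at most $t$ and does not vanish identically on $V$. It does vanish at all but at most $\tau$ points of $R\cap\Omega$. Applying the induction hypothesis to the components of $V\cap\{f=0\}$ gives
\[
|R\cap V\cap\Omega|\le t\,g_{k-1}\deg V+\tau .
\]
Summing over $\Omega$ completes the induction.

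Now take $V=\C^r$, which has degree $1$. With $\rho=2^rt\ge2$ we obtain
\[
|R|\le g_r=\rho^r+2^r\tau\,(1+\rho+\dots+\rho^{r-1})\le(1+2\tau)\rho^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $R$ be the set of those $x_i$ that have profile $W$. By Lemma~\ref{lem:test}(a), it satisfies the hypothesis of Lemma~\ref{lem:count} with $\Omega'=\Omega$ and $\tau=0$.
\end{proof}

\begin{example}
The $n$ rows of a Latin square are distinct and have the same profile. So a Latin square with rational symbols has rank at least $(1-o(1))\sqrt{\log_2 n}$. With real symbols, rank $2$ is possible: take the entries $\cos(\varphi+2\pi(i+j)/n)$ for a generic angle $\varphi$.
\end{example}

\noindent{\bf Sizes of Classes and Number of Rounds:}
Let $\log^* n$ be the number of times that $\log_2$ must be applied to $n$ to reach a value of at most $1$. Once the classes are small, a few of them already span the column space. Theorem~\ref{thm:rows} can then be applied again with far fewer columns.

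\begin{theorem}\label{thm:rounds}
Let $M$ be a symmetric rational $n\times n$ matrix with distinct rows and rank at most $r$, and let $s=2^{6r^2}$. For every initial partition the following hold.

{\bf (a)} After $\log^* n+3$ rounds, every class has at most $s$ elements. In particular, so does every class of every counting partition of $M$.

{\bf (b)} The partition is stable after $\log^* n+3+\binom{s+r}{r}=\log^* n+2^{O(r^3)}$ rounds.
\end{theorem}

\begin{proof}
We may assume that $M$ is an integer matrix of rank exactly $r\ge1$. Fix $r$ {\bf basis indices} whose columns span the column space.

(a) Let $s_h$ be the size of the largest class of $\cP_h$. Let $J$ be the union of the classes of $\cP_h$ that contain a basis index, so that $|J|\le rs_h$. The submatrix formed by the columns in $J$ has rank $r$ and distinct rows. Rows from one class of $\cP_{h+1}$ have the same profile on $J$. By Thm.~\ref{thm:rows},
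\begin{equation}\label{eq:recursion}
s_{h+1}\le\big(2^r\log_2(2rs_h)\big)^r .
\end{equation}
Write $s_h=2^{a_hr^2}$. Since $\log_2(2rs_h)\le r^2(a_h+1)$ and $\log_2r\le r$, we get
\[
a_{h+1}\le3+\log_2(a_h+1).
\]
If $a_h\ge33$, then $8(a_h+1)\le a_h^2/4$, and hence $a_{h+1}/2\le\log_2(a_h/2)$. As $a_0/2\le n$, we reach $a_h<33$ within $\log^* n$ rounds. The next three values are below $8.1$, $6.2$ and $5.9$. The sequence $a_h$ never increases, so the first claim follows. For the second claim, take the counting partition itself as $\cP_0$.

(b) Put $M$ in the normal form \eqref{eq:normal}. For a class $C$, define the {\bf moment vector}
\[
\mu(C)=\Big(\sum\nolimits_{j\in C}y_j^{\alpha}\Big)_{|\alpha|\le s},
\]
with one coordinate for each of the $\binom{s+r}{r}$ monomials of degree at most $s$. For $k\le s$, expanding the power gives $\sum_{j\in C}M_{ij}^k=\ell_{i,k}(\mu(C))$, where the linear functional $\ell_{i,k}$ does not depend on $C$. Let $E_h$ be the span of the moment vectors of the classes of $\cP_h$. Then $E_h\subseteq E_{h+1}$, because $\mu$ is additive over disjoint unions.

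Suppose that all classes of $\cP_h$ have at most $s$ elements. By Newton's identities, a profile on such a class is determined by its first $s$ power sums. So two members $i,i'$ of a class of $\cP_h$ stay together in $\cP_{h+1}$ exactly when
\begin{equation}\label{eq:moments}
\ell_{i,k}\text{ and }\ell_{i',k}\text{ agree on }E_h\text{ for all }k\le s .
\end{equation}
Consequently, $E_{h+1}=E_h$ implies $\cP_{h+2}=\cP_{h+1}$. The dimension of $E_h$ lies between $1$ and $\binom{s+r}{r}$. So the partition is stable after at most $\binom{s+r}{r}$ further rounds.
\end{proof}

In the setting of Prop.~\ref{prop:rbf}, every equitable partition of the RBF kernel matrix therefore has at least $n/2^{6(d+2)^2}$ classes. Compression by a factor $n^{\Omega(1)}$ requires $d=\Omega(\sqrt{\log n})$. The cube $\{0,1\}^d$, which has a one-class counting partition, shows that $d=\log_2n$ is enough.

The theorem also applies to real datasets that lie in a $\Q$-vector space of small dimension $q$. Examples are subsets of an arbitrary lattice, and points with coordinates in a fixed number field. Choose a $\Q$-linear map from the $\Q$-span of the matrix entries to $\Q$ that is injective on the entries, and extend it to $\R$. Applied entrywise, it turns $Q$ or $D$ into a rational matrix of rank at most $q+2$ with the same pattern of equal entries.

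\medskip\noindent{\bf What the Lifted Model Retains:}
The {\bf quotient} of a counting partition records the size of each class and the profile of each class on each class. Different datasets can have the same quotient \citep{pozdnyakov}. If one of them is rational, there can only be a few.

\begin{corollary}\label{cor:finite}
For every $d$ there is a $c(d)$ with the following property. Take a counting partition of the distance matrix of a dataset in $\Q^d$. Up to isometry, at most $c(d)$ real datasets, of any dimension, have a distance matrix admitting a counting partition with the same quotient.
\end{corollary}

\begin{proof}
All classes have at most $s=2^{6(d+2)^2}$ points. Translate each dataset so that its points sum to zero. Then $\sum_jD_{ij}=n\|b_i\|^2+\sum_j\|b_j\|^2$. So the quotient determines the norm on each class, and hence the profiles of the Gram matrix.

Put $\nu(C)=\sum_{j\in C}(1,b_j,b_j^{\otimes2},\dots,b_j^{\otimes s})$. The quotient determines
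\[
\ip{\nu(C)}{\nu(C')}=\sum_{i\in C,\,j\in C'}\ \sum_{k=0}^sQ_{ij}^k ,
\]
and therefore all linear relations among the vectors $\nu(C)$. In the given dataset these vectors span a space of dimension at most $\binom{s+d}{d}$. Fix classes whose vectors form a basis. They contain $N\le s\binom{s+d}{d}$ points. Each inner product between these points has at most $s$ possible values, so there are at most $s^{N^2}$ possibilities for their Gram matrix.

Suppose that two datasets agree in this Gram matrix. Place them in a common space, and apply an orthogonal map so that the $N$ points coincide. The linear relations then force all $\nu(C)$ to coincide. By Newton's identities, $\nu(C)$ determines the polynomial $\prod_{j\in C}(T-\ip{z}{b_j})$ in $(T,z)$, and its linear factors give the points of $C$. So the two datasets coincide.
\end{proof}

\section{Lifting without the Kernel Matrix}

A small number of rounds does not by itself give a fast algorithm, since the first round alone involves $n^2$ entries. We avoid that round by finding only a few of its classes and using them as anchors. The tests \eqref{eq:test} make this possible, because a system of equations of low degree can be checked at all points at once.

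\begin{theorem}\label{thm:time}
Let $M=UV^T$ be symmetric with distinct rows, where $U,V\in\Z^{n\times r}$ have entries of at most $\beta$ bits. Given $U$, $V$ and an initial partition, a deterministic algorithm computes the stable partition in time
\[
2^{O(r^3)}\,(\log 2n)^{O(r)}\;n\,\beta\,(\log 2\beta)^{O(1)} .
\]
\end{theorem}

\begin{proof}
Call a quantity {\bf small} if it is at most $2^{O(r^3)}(\log 2n)^{O(r)}$. In particular, $\Lambda=\Lambda_r(n)$ is small. We will use a small multiple of $n$ arithmetic operations, comparisons and extended gcd computations, on integers whose length is a small multiple of $\beta$. The theorem then follows from fast integer arithmetic. All our linear algebra takes place in spaces of small dimension. There, fraction-free Gaussian elimination selects a basis from a list of vectors with a small number of operations per vector, and its intermediate numbers are minors of small order.

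\smallskip\noindent{\bf Step 0: Normal form.}
Select a basis among the rows of $U$ and a basis among the rows of $V$. They index a submatrix of $M$ that has the same rank as $M$. Inside it, find a nonsingular submatrix of that rank, and from now on let $r$ denote this rank. Its column indices are our basis indices. A column of $M$ is determined linearly by its entries in the $r$ chosen rows. So a basis of the column lattice can be computed from an $r\times n$ integer matrix, by Hermite reduction modulo the determinant of the nonsingular submatrix \citep{hafnermccurley}. Solving $r\times r$ systems then gives all $x_i$ and $y_j$ in \eqref{eq:normal}. This takes $r^{O(1)}n$ operations on numbers of $r^{O(1)}\beta$ bits.

Sort the $x_i$ by their residues modulo $2$, break ties by the residues modulo $4$, and so on. In this order, every ball is an interval.

\smallskip\noindent{\bf Step 1: Finding all rows with a given profile $W$.}
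We keep a sorted list $R$ of candidates, initially all $x_i$. While $|R|>16\Lambda$, we carry out the following pass. Let $\sigma=\lfloor|R|/(16\Lambda)\rfloor$, and mark every $\sigma$th element of $R$. There are at most $32\Lambda$ marks. For each pair of marks, take the smallest ball that contains both, and delete the candidates that lie in this ball but fail its test. By Lemma~\ref{lem:test}(a), no point with profile $W$ is ever deleted.

We claim that the survivors satisfy the hypothesis of Lemma~\ref{lem:count} with $\tau=2\sigma$. Let $\Omega$ be any ball. It meets the old list in an interval. If this interval contains at most one mark, then it has fewer than $2\sigma$ elements, and $\Omega'=\Omega$ will do. Otherwise, let $\Omega'\subseteq\Omega$ be the smallest ball that contains the first and the last mark of the interval. It contains everything between them, and hence all but at most $2\sigma$ elements of the interval. Every survivor in $\Omega'$ has passed its test. This proves the claim. The number of survivors is therefore at most
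\[
(1+4\sigma)\Lambda\le5\sigma\Lambda<|R|/2 .
\]
After $O(\log n)$ passes, at most $16\Lambda$ candidates remain. We compute and sort their rows and compare them with $W$.

It remains to implement one test. Group the columns into the sets $J_a$ and the elements of $W$ into the multisets $W_a$. At most $2n$ residues $a$ occur. Expand each equation \eqref{eq:test} as a polynomial in $z$. It has at most $(t+1)^r$ coefficients, which is a small number, and each column contributes to only $t+1$ equations. Select a basis among these polynomials, and evaluate only the basis at the candidates. One test thus costs a small multiple of $n$ operations. There are $O(\Lambda^2\log n)$ tests in all.

\smallskip\noindent{\bf Step 2: Refining against anchors.}
Run Step~1 for the profile of each basis index, and let $J$ be the union of the results. Then $J$ contains the basis indices, and $|J|\le r\Lambda$ by Thm.~\ref{thm:rows}. Moreover, $J$ is a union of classes of $\cP_\infty$, because rows from one stable class have the same profile. Split the classes of $\cP_0$ by the profiles on $J$. This requires only $n|J|$ entries of $M$. The new partition is still refined by $\cP_\infty$, and by Thm.~\ref{thm:rows} its classes have at most $\Lambda$ elements.

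Now repeat the following $\log^* n+3$ times. Let $J$ be the union of the current classes that contain a basis index, and split all classes by the profiles on $J$. Each time, $|J|\le r\Lambda$ and $J$ is a union of classes of $\cP_\infty$. The class sizes obey \eqref{eq:recursion}, whose proof used only the profiles on $J$. We end with a partition $\cP$ that refines $\cP_0$, is refined by $\cP_\infty$, and has classes of size at most $s=2^{6r^2}$.

\smallskip\noindent{\bf Step 3: Finishing with moments.}
Run color refinement from $\cP$. Since $\cP$ lies between $\cP_0$ and $\cP_\infty$, the result is $\cP_\infty$. By the proof of Thm.~\ref{thm:rounds}(b), $\binom{s+r}{r}$ rounds suffice, which is a small number. We implement a round through \eqref{eq:moments}: compute the moment vectors of all classes, select a basis among them, evaluate every $\ell_{i,k}$ on this basis, and sort the results. This costs a small multiple of $n$ operations.
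\end{proof}

For a dataset in $\Z^d$, the theorem applies to $Q$ with $r=d$ and to $D$ with $r=d+2$. By Prop.~\ref{prop:rbf}, one run on $D$ gives the coarsest equitable refinement of the label partition for every RBF kernel with rational bandwidth. If $\beta=n^{o(1)}$, the running time is $n^{1+o(1)}$ as long as $d=o((\log n)^{1/3})$.

\section{Limits}

\noindent{\bf Growing Dimension:}
In the orthogonal vectors problem we are given two lists of $N$ vectors with entries in $\{0,1\}$, and we must decide whether some vector of the first list is orthogonal to some vector of the second. The Strong Exponential Time Hypothesis (SETH) implies that for every $\varepsilon>0$ there is a $c$ such that this cannot be done in time $O(N^{2-\varepsilon})$ in dimension $c\log_2N$ \citep{williams,ipz}.

\begin{theorem}\label{thm:seth}
Assume SETH. For every $\delta>0$ there is a $C$ such that the following cannot be done in time $O(n^{2-\delta})$: given $n$ distinct points in $\Z^d$ with $d\le C\log n$ and coordinates of $O(\log n)$ bits, together with an initial partition, compute the stable partition of their Gram matrix. The same holds for the distance matrix.
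\end{theorem}

\begin{proof}
We may assume $\delta<1$. Choose $c$ for $\varepsilon=\delta/2$, and put $L=\lceil(\delta/4)\log_2N\rceil$ and $g=\lceil4c/\delta\rceil$. Pad the input vectors with zeros and cut them into $L$ blocks of length $g$.

We encode each block $p\in\{0,1\}^g$ by a nonzero vector with coordinates indexed by $\{0,1\}^g$. In the first list we use the indicator of $\{p\}$. In the second list we use the indicator of $\{p':\ip{p'}{p}=0\}$. The inner product of two codes from different lists is $1$ if the blocks are orthogonal and $0$ otherwise.

Number all input vectors $1,\dots,2N$. If vector $i$ has codes $u_1,\dots,u_L$, create the points
\[
(\epsilon_1u_1,\dots,\epsilon_Lu_L,\,i),\qquad\epsilon\in\{\pm1\}^L .
\]
Use all $\epsilon$ if $i$ belongs to the second list, and only those with $\prod_l\epsilon_l=1$ if it belongs to the first. The points created for one $i$ form one class of $\cP_0$. There are $n\le3N^{1+\delta/4}$ distinct points, in dimension $L2^g+1=O(\log n)$. Norms are constant on classes, so $\cP_0$ is a counting partition of $Q$ if and only if it is one of $D$.

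The inner products between two classes have the form $\sum_l\epsilon_l\epsilon'_l\kappa_l+\text{const}$, where $\kappa_l$ is the inner product of their $l$th codes. Fix $\epsilon$ and let $\epsilon'$ vary. The vector $(\epsilon_l\epsilon'_l)_l$ ranges over all sign vectors if $\epsilon'$ comes from the second list, and over those with product $\prod_l\epsilon_l$ otherwise. So the profile can depend on $\epsilon$ only if $\epsilon$ comes from the second list and $\epsilon'$ from the first.

Consider this case. If some $\kappa_l=0$, then flipping the $l$th sign shows that the profile does not depend on $\epsilon$. If all $\kappa_l=1$, which means that the two input vectors are orthogonal, then the sum takes the value $L$ exactly when $\prod_l\epsilon_l=1$. Hence $\cP_\infty=\cP_0$ if and only if there is no orthogonal pair. Both the construction and $O(n^{2-\delta})$ further steps fit into time $O(N^{2-\delta/2})$.
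\end{proof}

In particular, under SETH there is no algorithm with running time $2^{o(d)}n^{2-\delta}\beta^{O(1)}$.

\medskip\noindent{\bf Irrational Coordinates:}
The regular $n$-gon has a counting partition with one class, so the bound on class sizes fails for real data. So does the bound on rounds.

\begin{proposition}\label{prop:real}
For every $m\ge1$ there are $n=3\cdot2^m$ points in $\R^6$ and an initial partition with three classes for which color refinement needs at least $m$ rounds, on the Gram matrix as well as on the distance matrix.
\end{proposition}

\begin{proof}
Let $N=2^m$ and $\omega=e^{2\pi\mathrm{i}/N}$. In $\C^3=\R^6$, take as initial classes the three families
\[
p_a=(\omega^a,\omega^a,0),\qquad q_a=(0,\omega^a,\omega^a),\qquad r_a=(\omega^{2a},0,\omega^a),\qquad a\in\Z/N .
\]
All norms are equal, so it suffices to treat the Gram matrix. Points from different families have exactly one coordinate in which both are nonzero. If their entries there are $\omega^e$ and $\omega^{e'}$, their inner product is $\cos(2\pi(e-e')/N)$. Within a family, the inner product depends only on $a-a'$.

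For $h\le m$, let $\cR_h$ be the partition by family and by $a\bmod2^h$. Let $h<m$. As a point runs through a class of $\cR_h$, its exponent $e'$ runs uniformly through a coset of the subgroup generated by $2^h$ or by $2^{h+1}$. So the profile of any point on that class depends only on its class in $\cR_{h+1}$. By induction, $\cR_h$ refines $\cP_h$. In particular, $p_0$ and $p_{N/2}$ are still together after $m-1$ rounds.

On the other hand, points from different families have inner product $1$ exactly when $e=e'$. Suppose that $\{p_a:2^h\mid a\}$ is a union of stable classes. Then so are, in turn, $\{q_a:2^h\mid a\}$, $\{r_a:2^h\mid a\}$ and $\{p_a:2^{h+1}\mid a\}$. By induction, $\{p_0\}$ is a stable class.
\end{proof}

\section{Conclusions}

On distinct rational points in fixed dimension, color refinement is far more constrained than on general graphs. One round leaves classes of polylogarithmic size, $\log^* n+O(1)$ rounds reach the stable partition, and the stable classes are bounded. The argument behind these facts also finds the exact lifting partition of a kernel QP in near-linear time, without forming the kernel matrix.

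Several gaps remain. We do not know whether the term $\log^* n$ can be removed. The bound $2^{O(d^2)}$ on class sizes is far from the $2^dd!$ attained by a generic orbit of the signed permutations. The dimension at which the problem becomes quadratic lies, under SETH, between about $(\log n)^{1/3}$ and $\log n$. Finally, for arbitrary real coordinates we have only a lower bound, and we ask whether $O_d(\log n)$ rounds always suffice.

\end{document}
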